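\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm, fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The exact value of joint modeling in high-dimensional\\ seemingly unrelated regressions: a local minimax theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genetic prediction models are usually fitted one protein at a time, although the errors of different proteins are correlated. We determine how much joint modeling can gain when the error covariance is unknown and may be impossible to estimate. Consider Gaussian errors, any number of auxiliary proteins with independent Gaussian genotypes, and any class of covariance matrices in which the target protein's error variance is bounded above and below. Let $\tau^2$ be the smallest worst-case error with which the target's errors can be imputed in a small held-out fraction of the sample, and suppose this limit exists and is positive. We prove that the local minimax prediction error equals, with exact constant, that of a single regression with independent normal errors of variance $\tau^2$. The target's genotype matrix is arbitrary. So is the scale-invariant structure imposed on its coefficients, which may be sparsity shared across several ancestral groups. The result requires consistent pilot estimates and a model complexity that diverges more slowly than each sample size, and worst cases are taken over an arbitrarily small enlargement of the covariance class. The whole gain is obtained by a preprocessing step built from a random rotation and cross-fitting. When the target's genotypes are Gaussian, the theorem also covers dependent, non-Gaussian errors.
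\end{abstract}

\section{Introduction}
A proteome-wide association study begins with a model that predicts a protein's expression from nearby SNPs. In underrepresented ancestral groups these models must be trained on small samples, so every other source of information matters. Two are at hand: the same protein measured in other populations, and other proteins measured in the same individuals.

Molstad et al.\ (2023) develop the first source. For populations $j\in[J]=\{1,\dots,J\}$, they work with the model
\begin{equation}\label{eq:model}
y_{(j)}=X_{(j)}\beta_{(j)}+e_{(j)}\in\R^{n_{(j)}},
\end{equation}
in which the $\beta_{(j)}$ have largely the same support and each population has its own error variance. They close by pointing to the second source, joint modeling of all proteins as a system of seemingly unrelated regressions (SUR; Zellner, 1962). This article asks how much that can yield.

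The classical answer applies when the error covariance is known and the equations have unrelated regressors. The variance of the target protein's error is then replaced by its conditional variance $\zeta^2$ given the other errors. But the data of Molstad et al.\ contain 451 proteins and 1033 African American individuals. At such dimensions an unstructured covariance cannot be estimated accurately, and $\zeta^2$ may be out of reach. What can be reached could depend on the assumed covariance structure, on linkage disequilibrium (LD), and on the sparsity of the genetic effects. One might also expect the best method to estimate the coefficients and the covariance together.

We show that, once consistent pilot estimates are available, the problem separates. Everything that the other proteins can contribute is summarized by one number per population. This number, $\tau^2$, is the optimal error in a prediction problem that involves no genotypes: impute the target's errors for a small fraction of the individuals, given the remaining errors. Under the conditions in Section~\ref{sec:theory}, we prove two results.
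\begin{itemize}
\item Any imputation rule with bounded error can be converted into an adjusted response that again follows \eqref{eq:model}, up to a remainder of bounded norm. Its errors are normal, with variance equal to the rule's cross-validation error (Theorem~\ref{thm:adjust}).
\item No procedure can beat the best such adjustment. The local minimax error of the joint problem is that of \eqref{eq:model} with independent $\N(0,\tau_{(j)}^2)$ errors, with exact constant (Theorem~\ref{thm:main}).
\end{itemize}
The second result is the main contribution. It places no restriction on the number of proteins, the eigenvalues of their covariance, the LD at the target locus, or the ratios of the sample sizes. For a general design, the sharp minimax constant of \eqref{eq:model} is itself unknown. The proof therefore compares the two experiments directly, without computing the risk of either.

\section{Methodology}
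\subsection{Model}\label{sec:model}
We describe one population and omit its index. The target protein satisfies $y=\theta+e\in\R^n$, where $\theta=X\beta$ and $X$ is fixed. There are $q$ auxiliary proteins,
$$y_l=X_l\beta_l+w_l,\qquad l\in[q].$$
The rows of $(e,w_1,\dots,w_q)$ are independent $\N(0,\Sigma)$ vectors. The unknown positive definite matrix $\Sigma$ belongs to a class $\cC$, on which the variance of the target's error is bounded away from zero and infinity. Otherwise $\cC$ is arbitrary. The auxiliary genotype matrices $X_l$ are independent of one another and of the errors, and each has independent, identically distributed centered Gaussian rows.

Suppose we have pilot estimates $\check\theta$ and $\check\beta_l$, which we treat as fixed. They could come from an earlier study or from individuals set aside beforehand. Let $W$ be the $n\times q$ matrix with columns $y_l-X_l\check\beta_l$. The rows of $(e,W)$ are independent $\N(0,\Sigma+D)$ vectors, where the diagonal matrix $D$ contains the prediction errors of the auxiliary pilots. It is thus natural to enlarge $\cC$ slightly. For $\delta\in(0,1]$, let $\cP^\delta$ be the set of laws of $(e,W)$ with row covariance in
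\begin{equation}\label{eq:enlarge}
\{\Sigma+D:\ \Sigma\in\cC,\ D\text{ diagonal},\ 0\preceq D\preceq\delta I_{q+1}\}.
\end{equation}

We also allow independent data $V$ whose law does not involve $\theta$. An example is the residual matrix of a large external cohort, whose covariance may be tied to $\Sigma$ in any specified way. We write $\cW=(W,V)$ for all the side information and regard $\cP^\delta$ as a set of laws of $(e,\cW)$.

\subsection{The imputation error}
Fix an integer $K\ge2$ and let $k=\lfloor n/K\rfloor$. An \emph{imputer} receives $\cW$ and $e_1,\dots,e_{n-k}$, and returns guesses $\hat e_{n-k+1},\dots,\hat e_n$. Its error is $k^{-1}\sum_{i>n-k}(\hat e_i-e_i)^2$. Ridge regression, the lasso and regression on estimated factors are all imputers. Throughout, procedures may be randomized, and dimensions and classes may change with $n$.

Call $v$ \emph{imputable} if, for some fixed $\delta$ and $K$, there are imputers whose error is at most $v$ with probability tending to one uniformly over $\cP^\delta$. Define
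\begin{equation}\label{eq:tau}
\tau^2=\inf\{v:\ v\text{ is imputable}\}.
\end{equation}

\subsection{Algorithm}\label{sec:alg}
Suppose we are given an imputer and a bound $\|\check\theta-\theta\|\le r$, where $0<r=o(\sqrt n)$. We adjust the response as follows.
\begin{enumerate}
\item Draw a uniformly distributed $n\times n$ orthogonal matrix $Q$ and a vector $\xi_0\sim\N(0,I)$. With $h=r/\sqrt n$, set $z=Q(y-\check\theta)+\sqrt h\,\xi_0$.
\item Choose $K$ disjoint folds $B\subset[n]$ of size $k$. For each, reorder the rows so that $B$ comes last and apply the imputer to $(z_{B^c},QW,V)$. Call the output $\hat g_B$. Set $\hat g_i=0$ for any leftover row.
\item Return $\tilde y=y-Q^\top\hat g$.
\end{enumerate}
The imputer is trained on responses that still contain the unexplained genetic signal $\theta-\check\theta$. The rotation makes that signal look like a small amount of white noise, so that the adjustment does not remove it. Any method for \eqref{eq:model} can then be applied to $\tilde y_{(1)},\dots,\tilde y_{(J)}$.

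\subsection{Relation to existing approaches}
Work on large SUR systems has concentrated on covariances that can be estimated. Rothman et al.\ (2010) penalize the coefficients and the precision matrix jointly. Tan et al.\ (2018) match generalized least squares when the precision matrix is sparse and each equation has boundedly many regressors. Jain and Tewari (2015) and Chen and Banerjee (2017) bound the error of alternating estimators when the sample size is large relative to the number of responses. In genomics it is common to adjust for estimated factors (Stegle et al., 2010; Wang et al., 2017) or for selected phenotypes (Aschard et al., 2017). We know of no earlier sharp lower bound for a high-dimensional target when the covariance cannot be estimated.

The closest precedent for Theorem~\ref{thm:adjust} is Wager et al.\ (2016). For a single randomized treatment, they show that the precision of a regression adjustment is governed by its prediction risk. Cross-fitting appears there and in Chernozhukov et al.\ (2018). Theorem~\ref{thm:adjust} concerns a whole mean vector under a fixed design, and Theorem~\ref{thm:main} adds a converse over all procedures.

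The converse passes through the Fisher information of a least favorable error law, an idea that goes back to Huber (1964). For independent observations, reductions to Gaussian noise with matching information are known in nonparametric regression (Grama and Nussbaum, 2002) and low-rank estimation (Krzakala et al., 2016). Here the least favorable law is an arbitrary mixture over $\Sigma$, so its rows are dependent and its score need not concentrate. Finally, Su and Cand\`es (2016) and Guo et al.\ (2024) find the sharp minimax constant for one sparse regression with an isotropic Gaussian design. Our comparison does not need such a constant to be known.

\section{Accommodating general errors}\label{sec:general}
The proofs use only a few properties of the model. For an orthogonal matrix $O$, write $O\cW=(OW,V)$, where $V$ takes values in a standard Borel space. Call an increasing family $(\cP^\delta)_{0<\delta\le1}$ \emph{admissible} if the following hold.
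\begin{enumerate}
\item[(i)] Under every law in $\cP^1$, $(Oe,O\cW)$ has the same distribution as $(e,\cW)$ for every $O$.
\item[(ii)] Adding independent $\N(0,tI)$ noise to $e$ maps $\cP^\delta$ into $\cP^{\delta+t}$ whenever $\delta+t\le1$.
\item[(iii)] For a constant $\kappa$, uniformly over $\cP^1$, $\E\|e\|^2\le\kappa n$ and $\Pr(1/\kappa\le\|e\|^2/n\le\kappa)\to1$.
\item[(iv)] For each $n$, the laws in $\cP^1$ are dominated by a $\sigma$-finite measure.
\end{enumerate}
The family defined by \eqref{eq:enlarge} is admissible, provided the laws of $V$, if present, are dominated.

\begin{remark}\label{rem:raw}
Our results are stated for procedures that use $(y,\cW,\check\theta)$. They also hold for procedures that use the raw auxiliary data, with the worst case taken over auxiliary coefficients whose pilots have prediction error at most $\delta$. For upper bounds, form $W$, whose law lies in $\cP^{2\delta}$. For lower bounds, take $\beta_l=\check\beta_l$, so that the $X_l$ serve only as external randomization.
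\end{remark}

\begin{remark}\label{rem:nongauss}
Suppose instead that $X$ has independent $\N(0,\Gamma)$ rows, for any LD matrix $\Gamma$, and is independent of $(e,V)$. Let $(e,V)$ range over any family satisfying (ii)--(iv), where $V$ now holds all the side information. The errors may be non-Gaussian, heteroscedastic, dependent across individuals, and nonlinearly related to $V$. Condition on $X^\top X$ and write $X=Q_0X_0$, with $X_0$ fixed and $Q_0$ a uniform orthogonal matrix. The analyst can draw $Q_0$ from its conditional law given $X$. Then $Q_0^\top y=X_0\beta+Q_0^\top e$, and the laws of $(Q_0^\top e,(Q_0^\top,V))$ form an admissible family. Both theorems below therefore apply. In this case an imputer receives $n-k$ random orthonormal contrasts of $e$ and predicts the other $k$.
\end{remark}

\section{Statistical properties}\label{sec:theory}
We now consider a fixed number $J$ of independent populations, with $n_{\min}=\min_jn_{(j)}\to\infty$. The stacked mean $\theta=(\theta_{(1)},\dots,\theta_{(J)})$ belongs to a known set $\cT$. The leading example is
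\begin{equation}\label{eq:T}
\cT=\{(X_{(1)}\beta_{(1)},\dots,X_{(J)}\beta_{(J)}):\ (\beta_{(1)},\dots,\beta_{(J)})\in\R^{p\times J}\text{ has at most }s\text{ nonzero rows}\}.
\end{equation}
Our benchmark is the minimax radius of $\cT$ under standard normal noise $\xi$,
$$\rho=\inf\Big\{b:\ \inf_{\theta\in\cT}\Pr(\|f(\theta+\xi)-\theta\|\le b)\ge\tfrac12\ \text{ for some estimator }f\Big\}.$$
We need two conditions on the regression problem and two assumptions on the errors.
\begin{itemize}
\item \textbf{C1.} (Scale invariance) $\cT$ is closed, and is unchanged when any one block $\theta_{(j)}$ is multiplied by a positive constant.
\item \textbf{C2.} (Complexity and pilot accuracy) $\rho\to\infty$, and the pilot radius $r$ satisfies $\rho=o(r)$ and $r^2=o(n_{\min})$.
\item \textbf{A1.} (Errors) Each population has an admissible family $(\cP^\delta_{(j)})$.
\item \textbf{A2.} (Existence of the limit) Each $\tau_{(j)}$ in \eqref{eq:tau} is positive, and takes the same value along every subsequence.
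\end{itemize}
Condition \textbf{C1} holds for \eqref{eq:T}, for partly shared supports, and for population-specific SNP sets. For \eqref{eq:T}, $\rho^2=O\{s\log(ep/s)\}$ under every design. Condition \textbf{C2} asks only for a consistent pilot, which may be far less accurate than the final estimator. In the Gaussian model, $\tau>0$ whenever the conditional variance $\zeta^2$ is bounded below. The second part of \textbf{A2} can always be arranged by passing to a subsequence on which the minimax failure probabilities of imputation converge for all rational $v,\delta$ and all $K$.

The first result concerns one population.

\begin{theorem}\label{thm:adjust}
Assume \textbf{A1} and $\|\check\theta-\theta\|\le r=o(\sqrt n)$. Suppose the imputer has error at most $v$ with probability tending to one uniformly over $\cP^\delta$. Then, on an extended probability space and uniformly over $\cP^{\delta/2}$, $\theta$ and $\check\theta$,
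$$\tilde y=\theta+\tilde\tau\,\xi+\Delta,\qquad\|\Delta\|=O_P(1),\qquad\tilde\tau^2=\frac{\|z-\hat g\|^2}{n}+o_P(1)\le v+o_P(1),$$
where $\xi\sim\N(0,I_n)$ is independent of $\tilde\tau$.
\end{theorem}

The remainder is bounded in the Euclidean norm of $\R^n$, so it is negligible relative to $\rho$. For instance, least squares fitted values with a fixed convex penalty are 1-Lipschitz in the response. On $\tilde y$ they differ by $O_P(1)$ from the fitted values under exactly normal errors of variance $\tilde\tau^2$.

To state the main result, call $a>0$ \emph{attainable} if there are $\delta>0$ and estimators $\hat\theta$, based on $\check\theta$ and all the $(y_{(j)},\cW_{(j)})$, such that
\begin{equation}\label{eq:attain}
\Pr\bigg(\sum_{j=1}^J\frac{\|\hat\theta_{(j)}-\theta_{(j)}\|^2}{\tau_{(j)}^2}\le a^2\rho^2\bigg)\to1
\end{equation}
uniformly over error laws in the $\cP^\delta_{(j)}$ and over $\theta,\check\theta\in\cT$ with $\|\theta-\check\theta\|\le r$.

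\begin{theorem}\label{thm:main}
Assume \textbf{C1}, \textbf{C2}, \textbf{A1} and \textbf{A2}.
\begin{enumerate}
\item[(a)] Every $a>1$ is attainable, by an estimator that uses the side information only to compute $\tilde y_{(1)},\dots,\tilde y_{(J)}$.
\item[(b)] No $a<1$ is attainable, even along a subsequence.
\end{enumerate}
\end{theorem}

Thus the best use of the other proteins replaces each error variance by $\tau_{(j)}^2$ and achieves nothing further. The same adjustment is optimal for every LD pattern and every set $\cT$. In particular, nothing is lost by first borrowing across proteins within each population and then borrowing across populations. Part (b) applies all the more to procedures that have no pilot.

The proof of (b) has two steps. Let $\psi$ be the location score of a least favorable mixture of error laws, after slight smoothing. First, when $\|\psi\|^2/n$ is bounded below, $\psi$ yields an imputer with error at most $n/\|\psi\|^2+o_P(1)$. So if imputation is hard, the score is small with nonvanishing probability. Second, when the score is small, the joint experiment can be simulated from a Gaussian one, at a Kullback--Leibler cost of $o(\rho^2)$. A cost of this size cannot change the minimax radius.

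Theorem~\ref{thm:main} turns results on prediction into exact results on SUR. We give two examples, which use the arguments of Greenshtein and Ritov (2004) and Dicker (2016).

\begin{proposition}\label{prop}
In the model of Section~\ref{sec:model} without $V$, let $b\in\R^q$ be the coefficient in the regression of the target's error on the auxiliary errors. Fix the residual variance $\zeta^2>0$ and a constant $R>0$.
\begin{enumerate}
\item[(a)] Suppose that on $\cC$ all variances are bounded, $\|b\|\le R$, and $\|b\|_1\le L$, where $(1+L)^4\log(2q)=o(n)$. Then $\tau=\zeta$.
\item[(b)] Suppose $\cC$ consists of all covariances with independent, unit-variance auxiliary errors and $\|b\|\le R$, and that $q/n\to\gamma\in(0,\infty)$. Then $\tau^2$ is the positive root of
\begin{equation}\label{eq:ridge}
\tau^2=\zeta^2+\frac{R^2\gamma\tau^2}{R^2+\gamma\tau^2}.
\end{equation}
\end{enumerate}
\end{proposition}

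In case (a), Zellner's bound is attained even with far more proteins than individuals. In case (b) it is not attainable. For $\zeta^2=R^2=\gamma=1/2$, we find $\tau^2=1/\sqrt2\approx0.71$. The worst-case variance is $1$ without adjustment, and it is also $\zeta^2/(1-\gamma)=1$ under least squares adjustment for all auxiliary proteins.

\section{Discussion}
The results give a criterion for choosing among factor adjustments, mixed models and sparse graphical models. Each can be used as the imputer in Section~\ref{sec:alg}, and its cross-validation error is the noise variance passed to the genetic analysis. The same criterion measures the value of an external cohort of another ancestry as a source of information about $\Sigma$.

Three limitations should be noted. The theory is local, and does not cover models whose complexity is proportional to the sample size. In the Gaussian model the auxiliary loci are assumed independent, which excludes overlapping cis-regions. Finally, although the adjustment costs only a rotation and $K$ runs of the imputer, the last stage of the estimator in Theorem~\ref{thm:main}(a) is not computationally efficient for a general $\cT$. Theorem~\ref{thm:adjust} allows an efficient method to be used in its place, with that method's own constant.

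\appendix
\section{Supplementary material: proofs}
Vectors named $\xi$, with any decoration, are standard normal. Newly introduced ones are independent of everything else unless we construct them otherwise. For vectors, $O_P$ and $o_P$ refer to the Euclidean norm. We write $\chi_m$ for an independent chi variable with $m$ degrees of freedom, and use $\E|\chi_m-\sqrt m|=O(1)$.

\subsection{Two facts about the Gaussian model}
Let $\xi_0$ be independent of a random pair $(T,\Delta)$, and let $\eta>0$. The likelihood ratio of $\N(x,\eta^2I)$ to $\N(0,\eta^2I)$ has second moment $\exp(\|x\|^2/\eta^2)$. Conditional Cauchy--Schwarz followed by Jensen's inequality gives, for any measurable set $\mathcal A$,
\begin{equation}\label{eq:CM}
\Pr\{(T,\Delta+\eta\xi_0)\in\mathcal A,\ \|\Delta\|\le c\}\le e^{c^2/(2\eta^2)}\Pr\{(T,\eta\xi_0)\in\mathcal A\}^{1/2}.
\end{equation}
The next lemma turns a small success probability into a large one. It is a blowing-up argument in the spirit of Ahlswede et al.\ (1976), combined with Gaussian noise splitting (see Rasines and Young, 2023).

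\begin{lemma}\label{lem:boost}
Assume \textbf{C1}, and let $\eta\in(0,1)$ and $A\ge1$. Suppose $\Pr(\|f_0(\theta+\xi)-\theta\|\le b)\ge e^{-A}$ for all $\theta\in\cT$. Then there is an estimator $f$ such that, for all $\theta\in\cT$ and every random vector $\Delta$, which may depend on $\xi$,
$$\Pr\big\{\|f(\theta+\xi+\Delta)-\theta\|>(1+2\eta)b+C_\eta\sqrt A,\ \ \|\Delta\|^2\le\eta^2A/2\big\}\le2e^{-A/4}.$$
The constant $C_\eta$ depends only on $\eta$.
\end{lemma}

\begin{proof}
First let $\Delta=0$. From $Z=\theta+\xi$ form $Z_1=Z+\eta\xi'$ and $Z_2=Z-\xi'/\eta$. They are independent, with noise variances $1+\eta^2$ and $1+\eta^{-2}$. With $\lambda^2=1+2\eta^2$, generate candidates $c_i=\lambda f_0\{(Z_1+\eta\xi_i)/\lambda\}$, $i\in[M]$, independently given $Z_1$. Call $c_i$ good if $\|c_i-\theta\|\le\lambda b$, and let $\pi(z)=\Pr(c_1\text{ is good}\mid Z_1=z)$.

Since $\theta/\lambda\in\cT$, we have $\E\pi(Z_1)\ge e^{-A}$. Hence $\mathcal S=\{z:\pi(z)\ge e^{-A}/2\}$ has probability at least $e^{-A}/2$ under the law of $Z_1$. The Gaussian concentration inequality $\E\exp\{\mathrm{dist}(\xi,\mathcal A)^2/4\}\le1/\Pr(\xi\in\mathcal A)$ (Maurey, 1991) shows that
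$$\mathrm{dist}(Z_1,\mathcal S)^2\le4(1+\eta^2)(2A+1)$$
except with probability $e^{-A}$. By \eqref{eq:CM}, $\pi(z)\ge\pi(z')^2\exp(-\|z-z'\|^2/\eta^2)$. So on this event $\pi(Z_1)\ge\exp(-C'_\eta A)$. With $M=\lceil A\exp(C'_\eta A)\rceil$, some candidate is good except with total probability $2e^{-A}$.

Let $c^*$ be the first good candidate, and let $\hat c$ be the candidate closest to $Z_2$. Set $u^2=2(1+\eta^{-2})(\log M+A)$. By a union bound, except with probability $e^{-A}$, $\ip{Z_2-\theta}{c_i-c^*}\le u\|c_i-c^*\|$ for all $i$. In that case
$$\|\hat c-\theta\|^2-\|c^*-\theta\|^2\le2\ip{Z_2-\theta}{\hat c-c^*}\le2u(\|\hat c-\theta\|+\|c^*-\theta\|).$$
Thus $f_1(Z)=\hat c$ has error at most $\lambda b+2u$, except with probability $3e^{-A}$.

Finally, let $\omega^2=1+\eta^2$ and $f(z)=\omega f_1\{(z+\eta\xi_0)/\omega\}$. Note that $\omega\lambda\le1+2\eta$. By \eqref{eq:CM}, the probability in the statement is at most $e^{A/4}(3e^{-A})^{1/2}\le2e^{-A/4}$.
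\end{proof}

\begin{lemma}\label{lem:ls}
Assume \textbf{C1}, \textbf{A1} and $\rho\ge1$. A point $\bar\theta\in\cT$ closest to $y$ satisfies $\|\bar\theta-\theta\|=O_P(\rho)$ uniformly.
\end{lemma}

\begin{proof}
Consider $M$ points of $\cT$ in a ball of radius $8\rho$, with pairwise distances exceeding $4\rho$. Under standard normal noise, each can be identified with probability at least $1/2$. Fano's inequality gives $\frac12\log M\le32\rho^2+\log2$. By scaling, the part of $\cT$ in any ball of radius $2u$ is covered by $\exp(C\rho^2)$ balls of radius $u$, for every $u>0$.

Condition on the norms $\|e_{(j)}\|$. By (iii), we may assume $\|e_{(j)}\|^2\le\kappa n_{(j)}$. By (i), the blocks are uniform on spheres, so $e$ is sub-Gaussian with variance proxy $\kappa$. Dudley's entropy bound gives
$$\E\sup\{\ip{e}{\theta'-\theta}:\ \theta'\in\cT,\ \|\theta'-\theta\|\le u\}\le C'\rho u.$$
Since $\|\bar\theta-\theta\|^2\le2\ip{e}{\bar\theta-\theta}$, Markov's inequality yields $\Pr(u<\|\bar\theta-\theta\|\le2u)\le4C'\rho/u$. Sum over $u=2^im\rho$, $i\ge0$, and let $m\to\infty$.
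\end{proof}

\subsection{Proof of Theorem \ref{thm:adjust}}
Write $d=\theta-\check\theta=\|d\|d_0$, with $d_0$ a unit vector, and let $u=Qd_0$. By (i), $(Qe,Q\cW)$ has the law of $(e,\cW)$ and is independent of $Q$. Therefore
$$z=Qe+\|d\|u+\sqrt h\,\xi_0,$$
where $u$ is uniform on the sphere and independent of $(Qe,Q\cW,\xi_0)$.

Replacing $u$ by $\chi_nu/\sqrt n\sim\N(0,I/n)$ shifts $z$ by a vector of expected norm $O(h)$. Because of the term $\sqrt h\,\xi_0$, this changes the law of $(z,Q\cW)$ by $O(\sqrt h)=o(1)$ in total variation. By (ii), the new law belongs to $\cP^\delta$ for large $n$, and by (i) it is invariant under row permutations. So, with probability tending to one, $\|z_B-\hat g_B\|^2\le vk$ in every fold. The fewer than $K$ leftover coordinates are $O_P(1)$.

Let $\epsilon=\tilde y-\theta=Q^\top(Qe-\hat g)$. Since $\|z-Qe\|=o_P(\sqrt n)$,
\begin{equation}\label{eq:norm}
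\|\epsilon\|^2/n=\|z-\hat g\|^2/n+o_P(1)\le v+o_P(1).
\end{equation}

Next we bound $\ip{d_0}{\epsilon}=\ip{u}{Qe-\hat g}$. The vector $(Qe-\hat g)_B$ depends on $u$ only through $u_{B^c}$. Given $u_{B^c}$, the vector $u_B$ is uniform on a sphere in $\R^k$ of radius at most one. Hence $\ip{u_B}{(Qe-\hat g)_B}$ has conditional mean zero and conditional variance at most $\|(Qe-\hat g)_B\|^2/k=O_P(1)$. Summing over the folds and the leftover rows gives
\begin{equation}\label{eq:par}
\ip{d_0}{\epsilon}=O_P(1).
\end{equation}

Let $O$ be orthogonal with $Od_0=d_0$. Replacing $(e,\cW,Q)$ by $(Oe,O\cW,QO^\top)$ preserves their joint law, leaves $z$ and $Q\cW$ unchanged, and replaces $\epsilon$ by $O\epsilon$. So the component $\epsilon^\perp$ of $\epsilon$ orthogonal to $d_0$ equals $\|\epsilon^\perp\|U$, where $U$ is uniform on the unit sphere of $d_0^\perp$ and independent of $\|\epsilon^\perp\|$. With an independent $g\sim\N(0,1)$, define
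$$\tilde\tau=\|\epsilon^\perp\|/\sqrt n,\qquad\xi=gd_0+\chi_{n-1}U.$$
Then $\xi$ is standard normal and independent of $\tilde\tau$, and
$$\Delta=\epsilon-\tilde\tau\xi=(\ip{d_0}{\epsilon}-\tilde\tau g)d_0+\tilde\tau(\sqrt n-\chi_{n-1})U.$$
The claims follow from \eqref{eq:norm} and \eqref{eq:par}. \qed

\subsection{The score of a smoothed mixture}\label{sec:score}
In this and the next two subsections we consider one population. Fix $\delta\in(0,1]$. For each $n$, let $P$ be a finite mixture of laws in $\cP^{\delta/2}$, so that $P$ satisfies (i) and (iii). Let $\bar s=r^2/n\to0$.

Let $Y_t=e+N$, where $N\sim\N(0,tI)$ is independent of $(e,\cW)\sim P$. Let $p_t$ be the conditional density of $Y_t$ given $\cW$. Write $\psi_t=-\nabla\log p_t$ and $F_t=\E\|\psi_t(Y_t)\|^2$. Differentiating the Gaussian convolution gives Tweedie's formulas (Efron, 2011),
\begin{equation}\label{eq:tweedie}
\E(N\mid Y_t,\cW)=t\psi_t(Y_t),\qquad\mathrm{Cov}(N\mid Y_t,\cW)=tI+t^2\nabla^2\log p_t(Y_t).
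\end{equation}
In particular, $F_t\le n/t$. We also use de Bruijn's identity and the formula for the decay of Fisher information along the heat flow (see Villani, 2000). With $H$ denoting differential entropy and $0<t_1<t_2$, they read
\begin{equation}\label{eq:heat}
H(Y_{t_2}\mid\cW)-H(Y_{t_1}\mid\cW)=\frac12\int_{t_1}^{t_2}F_t\,dt,\qquad F_{t_1}-F_{t_2}=\int_{t_1}^{t_2}\E\|\nabla^2\log p_t(Y_t)\|_F^2\,dt.
\end{equation}
They hold conditionally on $\cW$, and hence after averaging over it.

Once $\bar s\le\delta/8$, the two nonnegative terms on the left below have integrals over $t\in[\delta/4,\delta/2]$ of at most $F_{\delta/4}$ and $F_{\delta/8}$. We can therefore choose $t=t_n\in[\delta/4,\delta/2]$ such that
\begin{equation}\label{eq:regular}
\E\|\nabla^2\log p_t(Y_t)\|_F^2+\frac{F_{t-\bar s}-F_t}{\bar s}\le\frac{48n}{\delta^2}.
\end{equation}
We fix this $t$ from now on.

\subsection{A large score gives a good imputer}
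\begin{lemma}\label{lem:impute}
Fix $K\ge1+16\kappa/\delta$ and $v>0$. Suppose that, along a subsequence, $\|\psi_t(Y_t)\|^2\ge n/v$ with probability tending to one. Then along that subsequence some imputer has error at most $v+o_P(1)$ under $P$.
\end{lemma}

\begin{proof}
The imputer may first apply a uniform rotation to its data. By (i), we may thus assume that it receives $\cW$, $\Pi$ and $e-x$, where $\Pi$ is a uniformly distributed projection of rank $k$, independent of $(e,\cW)$, and $x=\Pi e$. Its task is to estimate $x$. Put
$$\alpha=k/n,\qquad\sigma^2=\|e\|^2/n,\qquad t_1=\min\{\alpha\sigma^2/(1-\alpha),\ t/4\}.$$
With probability tending to one, $\sigma^2\in[1/\kappa,\kappa]$. By the choice of $K$, the minimum then equals its first argument.

\emph{Step 1: missing coordinates act as added noise.} Given $(e,\cW)$,
$$x=\lambda e-\sqrt{\lambda(1-\lambda)}\,\|e\|u,$$
where $\lambda=\|x\|^2/\|e\|^2=\alpha+O_P(n^{-1/2})$ and $u$ is uniform on the unit sphere of $e^\perp$. Let $\xi_1=\chi_{n-1}u+ge/\|e\|$, with an independent $g\sim\N(0,1)$. Then $\xi_1$ is standard normal, is independent of $(e,\cW)$, and equals $\sqrt n\,u+O_P(1)$. (If $e=0$, draw $\xi_1$ afresh.) It follows that
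\begin{equation}\label{eq:x}
x=\alpha e-(1-\alpha)\sqrt{t_1}\,\xi_1+O_P(1),\qquad\frac{e-x}{1-\alpha}=e+\sqrt{t_1}\,\xi_1+O_P(1).
\end{equation}
The imputer can compute $\hat t=\alpha\|e-x\|^2/\{n(1-\alpha)^2\}=t_1+O_P(n^{-1/2})$, and then
$$Y^\dagger=\frac{e-x}{1-\alpha}+(t/2-\hat t)_+^{1/2}\xi_2+(t/2)^{1/2}\xi_3.$$
Compare this with $Y=e+N$, where $N=\sqrt{t_1}\,\xi_1+(t/2-t_1)^{1/2}\xi_2+(t/2)^{1/2}\xi_3$. The vector $N$ is $\N(0,tI)$ and independent of $(e,\cW)$. The difference $Y^\dagger-Y$ is $O_P(1)$ and does not involve $\xi_3$. By \eqref{eq:CM}, any event defined by $(e,\cW,x,Y)$ whose probability tends to zero keeps this property when $Y$ is replaced by $Y^\dagger$.

\emph{Step 2: inner products with the score.} Write $\psi=\psi_t(Y)$ and $\iota=\|\psi\|^2/n=O_P(1)$. We have $\E|\ip{Y}{N}-nt|=O(\sqrt n)$. Conditioning on $(Y,\cW)$ and using \eqref{eq:tweedie} gives $\ip{Y}{\psi}/n=1+o_P(1)$.

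Given $(Y,\cW)$, the variable $\ip{N}{\psi}$ has mean $t\|\psi\|^2$. By \eqref{eq:tweedie} and \eqref{eq:regular}, its variance is at most $\|\mathrm{Cov}(N\mid Y,\cW)\|_F\|\psi\|^2=O_P(n^{3/2})$. So $\ip{N}{\psi}/n=t\iota+o_P(1)$.

Given $(e,\cW)$, the vector $\sqrt{t_1}\,\xi_1-(t_1/t)N$ is centered Gaussian, with covariance at most $tI$, and is independent of $N$. So $\ip{\sqrt{t_1}\,\xi_1}{\psi}/n=t_1\iota+o_P(1)$.

Combining these three facts with \eqref{eq:x} gives
\begin{equation}\label{eq:inner}
\ip{e}{\psi}/n=1-t\iota+o_P(1),\qquad\ip{x}{\psi}/k=1-(t+\sigma^2)\iota+o_P(1).
\end{equation}
Now redefine $\psi=\psi_t(Y^\dagger)$ and $\iota=\|\psi\|^2/n$. By Step 1, \eqref{eq:inner} still holds, $\iota=O_P(1)$, and $\iota\ge1/v$ with probability tending to one.

\emph{Step 3: the imputer.} Let $\hat x=-\Pi\psi/\iota$. Write $\Pi=xx^\top/\|x\|^2+\Pi'$. Given $(e,\cW,x,Y^\dagger)$, the matrix $\Pi'$ is a uniformly distributed projection of rank $k-1$ within $\{e,x\}^\perp$. Hence
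$$\frac{\|\Pi'\psi\|^2}{k}\le\frac1n\Big(\|\psi\|^2-\frac{\ip{e}{\psi}^2}{\|e\|^2}\Big)+o_P(1)=\iota-\frac{(1-t\iota)^2}{\sigma^2}+o_P(1).$$
Using $\|x\|^2/k=\sigma^2+o_P(1)$ and \eqref{eq:inner}, we conclude that
\begin{align*}
\frac{\|x-\hat x\|^2}{k}&=\frac{(\|x\|^2+\ip{x}{\psi}/\iota)^2}{k\|x\|^2}+\frac{\|\Pi'\psi\|^2}{k\iota^2}\\
&\le\frac{(1/\iota-t)^2}{\sigma^2}+\frac1\iota-\frac{(1/\iota-t)^2}{\sigma^2}+o_P(1)\le v+o_P(1).\qedhere
\end{align*}
\end{proof}

\subsection{Simulation from a Gaussian observation}
Let $d\in\R^n$ satisfy $\|d\|\le r$, and here write $s=\|d\|^2/n$. We define two laws for a triple $(Y,\cW,Q)$. Under both, $(Y,\cW)$ is distributed as $(Y_t,\cW)$. We write $\psi=\psi_t(Y)$.
\begin{itemize}
\item Under $P_d$, draw $(e,\cW)\sim P$ and an independent uniform orthogonal matrix $Q$. Set $G=\chi_nQd/\sqrt n$, which is $\N(0,sI)$, and $Y=e+\sqrt{t-s}\,\xi+G$.
\item Under $S_d$, draw $(Y,\cW)$ as $(Y_t,\cW)$ and set $Z=\|\psi\|d/\sqrt n+\xi$. Then draw $Q$ uniformly among the orthogonal matrices that map $Z/\|Z\|$ to $\psi/\|\psi\|$. If $\psi=0$, use any fixed direction in its place.
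\end{itemize}
The first law nearly reproduces the joint experiment. The second depends on $d$ only through one Gaussian observation.

\begin{lemma}\label{lem:sim}
Uniformly over $\|d\|\le r$, for large $n$:
\begin{enumerate}
\item[(a)] Under $P_d$, the law of $(Q^\top Y,Q^\top\cW)$ is within $o(1)$ in total variation of the law of $(d+e+\sqrt{t-s}\,\xi,\cW)$.
\item[(b)] $\KL(P_d\,\|\,S_d)\le24\delta^{-2}\bar s\,\|d\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (i), $(Q^\top Y,Q^\top\cW)$ is distributed as $(\chi_nd/\sqrt n+e+\sqrt{t-s}\,\xi,\cW)$. The shift $(\chi_n/\sqrt n-1)d$ has expected norm $O(r/\sqrt n)=o(1)$, and $t-s\ge\delta/8$. This proves (a).

For (b), assume $d\ne0$, as otherwise the laws agree. Let $d_0=d/\|d\|$ and $\psi_0=\psi/\|\psi\|$. For a unit vector $w$, the direction of $bw+\xi$ has a density of the form $u\mapsto\varphi_b(\ip{u}{w})$ with respect to the uniform law. Under $S_d$, given $(Y,\cW)$, the matrix $Q$ therefore has density
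$$\varphi_b(\ip{Q^\top\psi_0}{d_0})=\varphi_b(\ip{Qd_0}{\psi_0}),\qquad b=\sqrt s\,\|\psi\|,$$
with respect to the uniform law on orthogonal matrices. The second expression gives another way to generate $S_d$: draw $G\sim\N(s\psi,sI)$, and then draw $Q$ uniformly subject to $Qd_0=G/\|G\|$. Under $P_d$, the conditional law of $Q$ given $(G,Y,\cW)$ is this same uniform law. By data processing,
\begin{align*}
\KL(P_d\,\|\,S_d)&\le\E_{P_d}\,\KL\{\mathrm{law}(G\mid Y,\cW)\,\|\,\N(s\psi,sI)\}\\
&=I(G;Y\mid\cW)-\E_{P_d}\{\ip{G}{\psi}-s\|\psi\|^2/2\}.
\end{align*}
The mutual information $I(G;Y\mid\cW)$ equals $H(Y_t\mid\cW)-H(Y_{t-s}\mid\cW)$. Also $\E_{P_d}(G\mid Y,\cW)=s\psi$ by \eqref{eq:tweedie}, so the last expectation is $sF_t/2$. By \eqref{eq:heat} and \eqref{eq:regular},
\[
\KL(P_d\,\|\,S_d)\le\frac12\int_{t-s}^t(F_u-F_t)\,du\le\frac s2(F_{t-\bar s}-F_t)\le24\delta^{-2}\bar s\,ns.\qedhere
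\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Part (a).} Fix $a>1$, and put $v_j=a\tau_{(j)}^2$. In each population choose an imputable value smaller than $v_j$, and compute $\tilde y_{(j)}$ with a corresponding imputer. Take $\delta$ small enough that Theorem~\ref{thm:adjust} applies uniformly over every $\cP^\delta_{(j)}$. With $\bar\theta$ from Lemma~\ref{lem:ls}, define
$$\hat\tau_j^2=\big(\|\tilde y_{(j)}-\check\theta_{(j)}\|^2-\|\bar\theta_{(j)}-\check\theta_{(j)}\|^2\big)/n_{(j)}.$$
Let $d=\theta-\check\theta$. By \eqref{eq:par}, the first squared norm is $\{\|d_{(j)}\|+O_P(1)\}^2+n_{(j)}\tilde\tau_j^2$. The second is $\{\|d_{(j)}\|+O_P(\rho)\}^2$. Therefore
$$\hat\tau_j^2-\tilde\tau_j^2=O_P(\rho r/n_{(j)})=o_P(\rho/\sqrt{n_{(j)}}).$$

Now add noise to bring the variance up to $v_j$, and standardize:
$$Z_{(j)}=v_j^{-1/2}\big\{\tilde y_{(j)}+(v_j-\hat\tau_j^2)_+^{1/2}\xi'_{(j)}\big\}.$$
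With probability tending to one, $v_j-\tilde\tau_j^2$ is bounded away from zero. So replacing $\hat\tau_j$ by $\tilde\tau_j$ changes $Z_{(j)}$ by $o_P(\rho)$. Put $c_j^2=\min(\tilde\tau_j^2/v_j,1)$. Since $\tilde\tau_j$ is independent of the vector $\xi_{(j)}$ of Theorem~\ref{thm:adjust}, the vector $\xi''_{(j)}=c_j\xi_{(j)}+(1-c_j^2)^{1/2}\xi'_{(j)}$ is standard normal. These vectors are independent across $j$. Hence
$$Z=\vartheta+\xi''+o_P(\rho),\qquad\vartheta=(\theta_{(j)}/\sqrt{v_j})_{j\in[J]}\in\cT.$$

Apply Lemma~\ref{lem:boost} with $b=(1+\eta)\rho$ and $A=\eta'\rho^2\to\infty$. Choose first $\eta$ and then $\eta'$ so small that $(1+2\eta)(1+\eta)+C_\eta\sqrt{\eta'}\le\sqrt a$. Then $\|f(Z)-\vartheta\|^2\le a\rho^2$ with probability tending to one uniformly. The estimator $\hat\theta_{(j)}=\sqrt{v_j}\,f(Z)_{(j)}$ satisfies \eqref{eq:attain}.

\medskip
\emph{Part (b).} Suppose \eqref{eq:attain} holds along a subsequence for some $a<1$ and some $\delta$. We work along this subsequence, and put $v_j=a\tau_{(j)}^2$.

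\emph{Step 1: least favorable mixtures.} Fix $j$, a number $v'\in(v_j,\tau_{(j)}^2)$, and $K\ge1+16\kappa/\delta$. By \textbf{A2}, the minimax probability that the imputation error exceeds $v'$ over $\cP_{(j)}^{\delta/2}$ is bounded away from zero for large $n$.

View imputers as Markov kernels into the one-point compactification of $\R^k$, counting the added point as a failure. By (iv), these kernels form a convex set that is compact in the usual weak topology of decision theory (Le Cam, 1986). For each law, the failure probability is affine and lower semicontinuous in the kernel, because the failure event is open in the guess. The minimax theorem (Fan, 1953) thus equates the minimax failure probability with the supremum of the Bayes failure probabilities over finite mixtures.

Hence there are finite mixtures $P_{(j)}$ of laws in $\cP_{(j)}^{\delta/2}$ under which the probability that the error exceeds $v'$ is bounded away from zero, uniformly over imputers. Choose $t$ for $P_{(j)}$ as in Section~\ref{sec:score}. By Lemma~\ref{lem:impute}, the probability that $\|\psi_{(j)}\|^2\le n_{(j)}/v_j$ cannot tend to zero along any subsequence.

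For $d=(d_{(j)})$, let $P_d$ and $S_d$ now denote the products over $j$ of the laws in Lemma~\ref{lem:sim}. The probability of the event
$$\mathcal H=\{\|\psi_{(j)}\|^2\le n_{(j)}/v_j\ \text{ for all }j\}$$
does not depend on $d$. It is at least $2\pi_0$ for large $n$, where $\pi_0>0$ is a constant.

\emph{Step 2: success under the simulated law.} Let $\theta,\check\theta\in\cT$ and $d=\theta-\check\theta$, with $\|d\|\le C\rho$ for a constant $C$. By \textbf{C2}, $\|d\|\le r$ for large $n$. Apply the assumed estimator to the pilot $\check\theta$ and the data
$$\big(\check\theta_{(j)}+Q_{(j)}^\top Y_{(j)},\ Q_{(j)}^\top\cW_{(j)}\big),\qquad j\in[J].$$
Let $\mathcal E$ be the event that $\mathcal H$ occurs and $\sum_j\|\hat\theta_{(j)}-\theta_{(j)}\|^2/v_j\le a\rho^2$. This inequality is the one in \eqref{eq:attain}.

Because $t\le\delta/2$, the law of $(e+\sqrt{t-s}\,\xi,\cW)$ in Lemma~\ref{lem:sim}(a) is a mixture of members of $\cP^\delta_{(j)}$. That lemma and \eqref{eq:attain} give $P_d(\mathcal E)\ge\pi_0$ for large $n$. Lemma~\ref{lem:sim}(b) gives $\KL(P_d\,\|\,S_d)=O(\rho^2r^2/n_{\min})=o(\rho^2)$. Since $\KL(P_d\,\|\,S_d)\ge P_d(\mathcal E)\log\{1/S_d(\mathcal E)\}-\log2$, we obtain
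\begin{equation}\label{eq:small}
S_d(\mathcal E)\ge\exp\{-o(\rho^2)\}
\end{equation}
uniformly over such pairs $(\theta,\check\theta)$.

\emph{Step 3: an estimator in the Gaussian model.} Suppose we observe $\vartheta+\xi$ with $\vartheta\in\cT$. Split it into $Z_1$ and $Z_2$ as in Lemma~\ref{lem:boost}, and let $\omega^2=1+\eta^2$. Apply to $Z_2$ a rescaled estimator of radius $2\rho$, and project the result onto $\cT$. This gives $\check\vartheta\in\cT$, independent of $Z_1$, with
$$\Pr\big\{\|\check\vartheta-\vartheta\|\le4(1+\eta^{-2})^{1/2}\rho\big\}\ge1/2.$$
Condition on a value of $\check\vartheta$ in this event. Define $\theta_{(j)}=\sqrt{v_j}\,\vartheta_{(j)}/\omega$ and $\check\theta_{(j)}=\sqrt{v_j}\,\check\vartheta_{(j)}/\omega$. Both $\theta$ and $\check\theta$ lie in $\cT$, and $d=\theta-\check\theta$ has norm $O(\rho)$. We observe
$$Z'_{(j)}=(Z_1-\check\vartheta)_{(j)}/\omega\sim\N(d_{(j)}/\sqrt{v_j},I).$$

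Draw each $(Y_{(j)},\cW_{(j)})$ from its known law. If $\mathcal H$ fails, return zero. Otherwise $c_j=\|\psi_{(j)}\|(v_j/n_{(j)})^{1/2}\le1$, and
$$c_jZ'_{(j)}+(1-c_j^2)^{1/2}\xi_{(j)}\sim\N\big(\|\psi_{(j)}\|d_{(j)}/\sqrt{n_{(j)}},\ I\big).$$
This is the Gaussian observation required by $S_d$. So on $\mathcal H$ we can draw the $Q_{(j)}$ exactly as under $S_d$, without knowing $d$. Compute $\hat\theta$ as in Step 2 and return $(\omega\hat\theta_{(j)}/\sqrt{v_j})_{j\in[J]}$.

By \eqref{eq:small}, this estimator is within $\omega\sqrt a\,\rho$ of $\vartheta$ with probability at least $e^{-A}$ for every $\vartheta\in\cT$, where $6\le A=o(\rho^2)$. As $2e^{-A/4}<1/2$, Lemma~\ref{lem:boost} with $\Delta=0$ and the definition of $\rho$ give
$$\rho\le(1+2\eta)\,\omega\sqrt a\,\rho+o(\rho).$$
Since $a<1$, this is false for small $\eta$. \qed

\subsection{Proof of Proposition \ref{prop}}
(a) The held-out errors contain independent $\N(0,\zeta^2)$ components, so $\tau\ge\zeta$. For the reverse bound, use least squares over the $\ell_1$ ball of radius $L$. The training covariance matrix differs entrywise from its mean by $O_P[\{\log(2q)/n\}^{1/2}]$. So empirical and population risks differ by $o_P(1)$ uniformly on that ball. Under $\Sigma+D$, the vector $b$ has risk at most $\zeta^2+\delta(1+R^2)$. Given the training rows, the held-out residuals are independent normal variables, so their mean square concentrates at the risk. Let $\delta\to0$.

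(b) First take $D=0$, and let $W_1$ and $W_2$ be the training and held-out rows of $W$. Under the prior $b\sim\N(0,R^2I/q)$, the held-out errors are conditionally normal, with covariance
$$\zeta^2I+W_2(W_1^\top W_1/\zeta^2+qI/R^2)^{-1}W_2^\top.$$
This matrix has operator norm $O_P(1)$. By the Marchenko--Pastur law, its normalized trace converges in probability to the root $\tau_K^2$ of \eqref{eq:ridge} with $\gamma$ replaced by $\gamma K/(K-1)$. By Anderson's inequality, no imputer has error below $\tau_K^2$ by a fixed margin with nonvanishing probability. If $R$ is reduced slightly, the prior lies in the class with probability tending to one. The root is continuous in $R$ and increasing in $\gamma$, which proves the lower bound.

The conditional mean is a ridge predictor. Its residual is linear in $b$ and the noise. By rotation invariance and concentration of quadratic forms, its error converges, uniformly over $\|b\|\le R$, to a nondecreasing affine function of $\|b\|^2$. At $\|b\|=R$ this function equals the Bayes limit $\tau_K^2$. With probability tending to one, adding $D$ perturbs $(e,W)/\sqrt n$ by $O(\sqrt\delta)$ in operator norm. For fixed $K$, this changes the ridge error by $O(\sqrt\delta)$. Let $\delta\to0$ and then $K\to\infty$. \qed

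\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Ahlswede, R., G\'acs, P., and K\"orner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. \emph{Z. Wahrsch. Verw. Gebiete} 34.

Aschard, H., et al. (2017). Covariate selection for association screening in multiphenotype genetic studies. \emph{Nature Genetics} 49.

Chen, S. and Banerjee, A. (2017). Alternating estimation for structured high-dimensional multi-response models. \emph{NeurIPS}; arXiv:1606.08957.

Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli} 22.

Efron, B. (2011). Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106.

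Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci.} 39.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. \emph{Math. Methods Statist.} 11.

Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli} 10.

Guo, Y., Ghosh, S., Weng, H., and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35.

Jain, P. and Tewari, A. (2015). Alternating minimization for regression problems with vector-valued outputs. \emph{NeurIPS}.

Krzakala, F., Xu, J., and Zdeborov\'a, L. (2016). Mutual information in rank-one matrix estimation. \emph{IEEE Information Theory Workshop}.

Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

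Maurey, B. (1991). Some deviation inequalities. \emph{Geom. Funct. Anal.} 1.

Molstad, A. J., Cai, Y., Reiner, A. P., Kooperberg, C., Sun, W., and Hsu, L. (2023). Heterogeneity-aware integrative regression for ancestry-specific association studies. arXiv:2306.05571.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110.

Rothman, A. J., Levina, E., and Zhu, J. (2010). Sparse multivariate regression with covariance estimation. \emph{J. Comput. Graph. Statist.} 19.

Stegle, O., Parts, L., Durbin, R., and Winn, J. (2010). A Bayesian framework to account for complex non-genetic factors in gene expression levels greatly increases power in eQTL studies. \emph{PLoS Comput. Biol.} 6.

Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44.

Tan, L., Chiong, K. X., and Moon, H. R. (2018). Estimation of high-dimensional seemingly unrelated regression models. arXiv:1811.05567.

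Villani, C. (2000). A short proof of the ``concavity of entropy power''. \emph{IEEE Trans. Inform. Theory} 46.

Wager, S., Du, W., Taylor, J., and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. \emph{Proc. Natl. Acad. Sci.} 113.

Wang, J., Zhao, Q., Hastie, T., and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. \emph{Ann. Statist.} 45.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. \emph{J. Amer. Statist. Assoc.} 57.
\par}
\end{document}
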